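\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Time Domain Buffer Sharing versus Coded Caching\\ with Statistical Request Delay Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station serving $K$ buffered users over a shared link is considered. Only the statistics of future requests are known, the request processes of different user-item pairs are independent, and each request must be served before the next one is seen. Arbitrary codes with full request feedback are compared with time domain buffer sharing, in which whole items are broadcast on a timetable drawn in advance and each user times its own caching and unicast fetching. It is shown that every code, linear or not, can be replaced by such a policy at a small cost. For $0<\epsilon\le1$, the mean buffer occupancy grows by a factor of at most $1+\epsilon$ for every user in every slot. The expected traffic, misses included, grows by a factor $O(\epsilon^{-5}\log(2+\min\{K,\log N\}))$, where at most $N$ items are live at once. For fixed $\epsilon$ this order is the best possible: on certain request patterns with unequal buffers, an XOR code gains $\Omega(\log\min\{K,\log N\})$ over every uncoded scheme whose buffers are larger by a fixed factor. Against adaptive schemes that send and store whole items, the loss is only $O(\epsilon^{-2})$. When each user asks for each item at most once, the guarantee extends to finite buffers, enlarged by a factor $(1+\epsilon)^2$ and by $O(1+\epsilon^{-1}\log K)$ items.
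\end{abstract}

\section{Introduction}

Caching exchanges storage at the users for traffic on a shared link. Two mechanisms for this exchange have been developed. In coded caching, buffers hold side information, so that one transmission carries different items to different users. Maddah-Ali and Niesen showed that the resulting gain can grow linearly with the number of users \cite{MN}, and the optimal tradeoff of their model is known within a factor of about two \cite{YMA}. In time domain buffer sharing, a buffer holds an item only while a request for it is likely, and the space is then reused. The prediction behind this decision is the distribution of the request time, called the request delay information (RDI) \cite{CP17}. Chen and Poor optimized the caching times of a single user with statistical RDI \cite{CP18}, and Lu, Chen, and Poor studied multicast pushing with RDI \cite{LCP1}.

The gain of \cite{MN} comes from requests that are served together. Niesen and Maddah-Ali \cite{NM} and Ghasemi and Ramamoorthy \cite{GR} showed how to retain part of it when asynchronous requests can wait. Coded pushing with RDI was designed in \cite{LCP2}, and buffers that are updated between synchronous rounds were analyzed in \cite{PMN}. For a single user with one placement and one request, Wang, Lim, and Gastpar proved that caching the most popular items is optimal among all codes \cite{WLG}. These results leave a basic question unanswered. If many users have different, time-varying demand statistics and cannot wait, how far is time domain buffer sharing from the information-theoretic limit? We know of no earlier converse for arbitrary codes in this generality.

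Immediate service does not make coding useless. A code can refill many buffers with different items by one transmission, ahead of the requests. It can also hedge. A user who will need items $F_1$ and $F_2$, and expects one of them to be rebroadcast without knowing which, may store $F_1\oplus F_2$. Moreover, a base station (BS) that observes all requests can adapt its multicasts to them. Since multicast traffic may be $K$ times smaller than the number of requests, an uncoded imitation cannot afford to miss even a small fixed fraction of the requests.

In this paper, we determine the combined worth of coding and feedback when the request processes of different user-item pairs are independent and requests are served one at a time. The processes are otherwise arbitrary. Theorem~\ref{thm_main} replaces any code by a policy with a fixed broadcast timetable and local caching timers. Mean occupancies grow by at most $1+\epsilon$, and for fixed $\epsilon$ the traffic grows by a factor of order at most
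\begin{equation}
\log\min\{K,\log N\} \label{order}
\end{equation}
for large $K$ and $N$. Theorem~\ref{thm_lower} shows that this order is attained. In particular, when the number of items is unrestricted, the worst-case gain for $K$ users is $\Theta(\log K)$. Corollary~\ref{cor_feedback} shows that the growth is due to coding, since adaptive multicasting of whole items is worth only a constant. The constants are large, and we make no attempt to optimize them.

The proof first extracts from a code, in hindsight, a small set of times at which each item should have been pushed. It then removes the hindsight and the feedback at a constant cost. Several ingredients have precedents. Conditioning on a random subset of the variables is the device behind extrinsic information transfer functions \cite{AKB}. The chain rule along a list of demands is standard in caching converses \cite{YMA,WLG}. Halving the levels of a tree goes back to van Emde Boas \cite{vEB}. Serving likely demand by a common solution and rare demand individually is a known principle of stochastic network design \cite{KM,GPRS}. The lower bound interleaves copies of a sequence in the manner of Hart and Sharir \cite{HS}.

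Section II gives the model. Section III analyzes a code along one request history, and Section IV builds the buffer sharing policy. Section V treats finite buffers and proves the lower bound. Section VI concludes, and the appendix contains a packing argument.

\section{System Model}

A BS holds finitely many content items $F_i$, which are uniform on $\{0,1\}^B$ and independent of each other and of the requests. It reaches $K$ users over an error-free broadcast link. Logarithms are to base two.

Time consists of slots $t=1,\ldots,T$. Each slot is assigned to at most one user-item pair $(k,i)$. We set $\xi_t=1$ if user $k$ asks for item $i$ in that slot, and $\xi_t=0$ otherwise. The indicators of the slots assigned to a pair form its \emph{request process}. Its law is known and arbitrary. Except in Corollary~\ref{cor_dep}, \emph{the request processes of different pairs are independent}. Any discrete-time model can be put in this form by splitting each period into one slot per pair. What the form imposes is that requests are served in turn.

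Demand is \emph{one-shot} if each pair makes at most one request. The law of the request process is then the statistical RDI of \cite{CP18}, which may here depend on both the user and the item. An item is \emph{live} from the first to the last slot assigned to it, and at most $N\ge1$ items are live in any slot.

A \emph{code} operates as follows. The history up to slot $t$ consists of $\xi_1,\ldots,\xi_t$ and an independent random seed, and it is known to everyone free of charge. In slot $t$ the BS broadcasts a string $Y_t$ of $n_t$ bits, which is any function of the items and of this history. The buffer content $Z_k(t)$ of user $k$ at the end of the slot is any function of $Z_k(t-1)$, $Y_t$, and the history, with $Z_k(0)$ empty. The lengths $n_t$ and $|Z_k(t)|$ depend on the history only. If slot $t$ is assigned to $(k,i)$ and $\xi_t=1$, then user $k$ must recover $F_i$ from $Z_k(t-1)$ and $Y_t$. The \emph{traffic} and the \emph{mean occupancies}, assumed finite, are
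\begin{equation}
R=\frac1B\,\E\sum_{t=1}^T n_t,\qquad S_k(t)=\frac1B\,\E|Z_k(t)|.
\end{equation}
The time average of $S_k(t)$ is the storage cost of the infinite buffer model of \cite{CP18}. A finite buffer of size $L_k$ requires $|Z_k(t)|\le L_kB$ always. A scheme is \emph{uncoded} if it only sends and stores bits of the items.

A \emph{plan} for item $i$ consists of a timetable $V_i$ and one rule per user. The BS broadcasts $F_i$ in every slot of $V_i$, whatever the requests. The rule of a user looks only at that user's own requests for item $i$ so far. In each slot it decides whether to fetch $F_i$ by unicast and whether to keep $F_i$ at the end of the slot. A fetch costs one unit of traffic and is ignored by the other users. A user has the item in a slot if it kept the item in the previous slot, if the slot is in $V_i$, or if it fetches. It must have the item in order to keep it or to satisfy a request.

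A \emph{buffer sharing policy} draws a plan for each item, independently and in advance. With one-shot demand, one broadcast per item, and fetches only on misses, a rule amounts to a maximum caching time, and one recovers the probabilistic caching of \cite{CP18}.

\section{Coded Caching with a Fixed Request History}

In this section we fix a code and one complete history. Only the items are random, and all entropies refer to them. Fix $0<\delta\le1/6$, and put
\begin{equation}
n=\sum_t n_t,\qquad u=\frac{n}{\delta^2B},\qquad \kappa=\frac1{1-3\delta}.
\end{equation}

\subsection{Informative Sets of Slots}

For $A\subset\mathbb R$, let $Y_A$ collect the broadcasts of the slots in $A$, and let $n(A)$ be their total length. Let $\cU$ be a random set that contains each item independently with probability $1-\delta$. Define
\begin{equation}
\psi_i(A)=\frac1B\,\E_{\cU}\, I\left(F_i;Y_A\mid F_{\cU\setminus\{i\}}\right).
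\end{equation}
We call $A$ \emph{informative} for item $i$ if $\psi_i(A)>\delta$. Supersets of informative sets are informative, and an informative set has $n(A)>\delta B$. A family of sets is \emph{laminar} if any two members are nested or disjoint.

\begin{lemma}\label{lem_laminar}
For each item $i$, let $\cA_i$ be a family of disjoint sets that are informative for $i$. If $\bigcup_i\cA_i$ is laminar, then $\sum_i|\cA_i|\le u$.
\end{lemma}
\begin{IEEEproof}
Fix $\cU$, and add $\mathbb R$ to the laminar family. For a member $A$, consider all $(i,A')$ with $i\notin\cU$, $A'\in\cA_i$, and $A'\subset A$. Let $J(A)$ be the set of items that occur, and let $w(A)$ be the sum of the corresponding terms $I(F_i;Y_{A'}\mid F_{\cU})$. We show by induction that
\begin{equation}
H(Y_A\mid F_{J(A)},F_{\cU})\le n(A)-w(A). \label{induct}
\end{equation}
Let $A_1,\ldots,A_p$ be the maximal members strictly inside $A$, and let $J'=\bigcup_jJ(A_j)$. These members are disjoint, so subadditivity gives
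\[
H(Y_A\mid F_{J'},F_{\cU})\le n(A)-\sum_jw(A_j).
\]
Since the sets of each $\cA_i$ are disjoint and nonempty, $J(A)\setminus J'$ consists exactly of the items $i\notin\cU$ with $A\in\cA_i$. Conditioning on them lowers the entropy by $I(F_{J(A)\setminus J'};Y_A\mid F_{J'},F_{\cU})$. By the chain rule and the independence of the items, this is at least $\sum_{i\in J(A)\setminus J'}I(F_i;Y_A\mid F_{\cU})$. This proves Eq.~(\ref{induct}).

Hence $w(\mathbb R)\le n$. The event $i\notin\cU$ has probability $\delta$ and is independent of $\cU\setminus\{i\}$. Averaging over $\cU$ gives $\delta B\sum_i\sum_{A\in\cA_i}\psi_i(A)\le n$, and each $\psi_i(A)$ exceeds $\delta$.
\end{IEEEproof}

The intervals that we shall meet are not laminar. To measure their complexity, we say that every member of a finite family of intervals has \emph{rank} at least $1$, and that it has rank at least $r+1$ if it contains two disjoint members of rank at least $r$. The following lemma is proved in the appendix.

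\begin{lemma}\label{lem_pack}
For each item $i$, let $\cW_i$ be a family of disjoint closed intervals that are informative for $i$. If no member of $\bigcup_i\cW_i$ has rank greater than $r$, then
\begin{equation}
\sum_i|\cW_i|\le 84\left(1+\lceil\log(r+1)\rceil\right)u.
\end{equation}
\end{lemma}

\subsection{Storage Cost of a Code}

A slot $t$ assigned to $(k,i)$ is \emph{ready} if $H(F_i\mid Z_k(t-1))\le\delta B$. This is determined by the history before slot $t$, and it does not depend on whether the request is actually made. A request in a slot that is not ready forces $n_t\ge H(F_i\mid Z_k(t-1))>\delta B$. Therefore,
\begin{equation}
\#\{\text{requests in slots that are not ready}\}\le \frac{n}{\delta B}. \label{unready}
\end{equation}
Item $i$ is \emph{open} for user $k$ at slot $\sigma$ if $(k,i)$ has a ready slot $t>\sigma$ such that the interval $(\sigma,t)$ is not informative for $i$.

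\begin{lemma}\label{lem_open}
At most $\kappa|Z_k(\sigma)|/B$ items are open for user $k$ at slot $\sigma$.
\end{lemma}
\begin{IEEEproof}
Write $Z=Z_k(\sigma)$. List the open items as $i_1,\ldots,i_m$, with corresponding ready slots $t_1<\cdots<t_m$. Let
\[
C_j=\left(Y_{(\sigma,t_j)},F_{\cU\cap\{i_1,\ldots,i_{j-1}\}}\right),\qquad C_{m+1}=(C_m,F_{i_m}).
\]
For fixed $\cU$, the entropies $H(Z\mid C_j)$ are nonincreasing in $j$. If $i_j\in\cU$, then
\begin{align*}
H(Z\mid C_j)-H(Z\mid C_{j+1})&\ge H(F_{i_j}\mid C_j)-H(F_{i_j}\mid Z,C_j)\\
&\ge H\left(F_{i_j}\mid Y_{(\sigma,t_j)},F_{\cU\setminus\{i_j\}}\right)-\delta B,
\end{align*}
because $Z$ and $Y_{(\sigma,t_j)}$ determine $Z_k(t_j-1)$. Summing over $j$ and averaging over $\cU$, we get $|Z|\ge H(Z)\ge m(1-\delta)(1-2\delta)B\ge mB/\kappa$.
\end{IEEEproof}

\subsection{Pushing in Hindsight}

Given a set $\cP_i$ of slots, we say that user $k$ \emph{needs} item $i$ at slot $\sigma$ if $(k,i)$ has a ready slot $t>\sigma$ with $\cP_i\cap(\sigma,t]=\emptyset$. If the item were pushed in the slots of $\cP_i$, a clairvoyant user who kept it whenever it is needed would have it in every ready slot.

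Let $\theta_k(\sigma)\ge0$ be arbitrary storage prices. Let $\Theta$ be the sum of $\theta_k(\sigma)$ over all $(k,i,\sigma)$ such that item $i$ is open for user $k$ at slot $\sigma$. Let $\Theta'$ be the same sum over needed items. For $0<\eta<1$, put
\begin{equation}
r=\min\left\{K\Big(1+\log\frac K\eta\Big),\ 1+\log\frac N\delta\right\},\qquad
g=\frac{86}{\delta^2}\left(1+\lceil\log(r+1)\rceil\right). \label{g}
\end{equation}

\begin{lemma}\label{lem_push}
There are sets $\cP_i$ of slots assigned to item $i$ such that $\cP_i$ meets $[1,t]$ for every ready slot $t$ of item $i$, and
\begin{equation}
\sum_i|\cP_i|\le g\,\frac nB+\eta\Theta,\qquad \Theta'\le\Theta+\sum_i|\cP_i|. \label{push}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $t$ be a ready slot of $(k,i)$. Since $Y_{[1,t)}$ determines $Z_k(t-1)$, we have $\psi_i([1,t))\ge1-\delta>\delta$. Let $s$ be the largest integer such that $[s,t)$ is informative for $i$, and call $[s,t]$ the \emph{window} of $t$. The item is open for user $k$ at the slots $s,\ldots,t-1$.

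By the earliest-deadline greedy rule, every finite family of closed intervals has a disjoint subfamily whose right endpoints meet all members of the family. We call this piercing the family. There are two constructions, one for each term in the definition of $r$.

\emph{The bound in $N$.} Let $\cP_i$ pierce the windows of item $i$. Every needed item is then open, so $\Theta'\le\Theta$. We count the disjoint windows used for piercing. At most one per item starts before the item is live, and by Lemma~\ref{lem_laminar} with $\cA_i=\{\mathbb R\}$, at most $u$ items have a window at all. The other windows cover each slot at most $N$ times, so at most $n/B$ of them have $n(W)>NB$. The rest satisfy $\delta B<n(W)\le NB$. Among these, a member of rank $j$ has $n(W)>2^{j-1}\delta B$, so no rank exceeds $1+\log(N/\delta)$. Lemma~\ref{lem_pack} and $n/B\le u$ give Eq.~(\ref{push}).

\emph{The bound in $K$.} Spread $\theta_k(\sigma)$ uniformly over $[\sigma,\sigma+1]$, and use density one on $(-\infty,1]$. The price of a window of user $k$ is its mass under this measure. Pierce the windows of price above $1/\eta$ separately for each pair. As the item is open throughout a window, this takes at most $\eta\Theta$ points in total. Extend each window of price below $1/K$ to the left until its price is $1/K$. Then pierce all windows of price at most $1/\eta$ separately for each item. Let $\cP_i$ consist of the points of both kinds.

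Give a window of user $k$ with price $x\in[1/K,1/\eta]$ the type $(k,\lfloor\log(Kx)\rfloor)$, choosing one type if several users share the window. There are at most $K(1+\log(K/\eta))$ types, and no window contains two disjoint windows of its own type. A window of rank $j$ contains windows of at least $j$ types, itself included. Indeed, it contains two disjoint windows of rank at least $j-1$, and one of these contains no window of its type. Thus no rank exceeds the number of types, and Lemma~\ref{lem_pack} gives the first inequality.

Suppose that user $k$ needs item $i$ at $\sigma$, because of a ready slot $t$, although the item is not open. Then the window of $t$ was extended, and it contains some $v\in\cP_i$ with $v\le\sigma$. Hence $[v,\sigma+1]$ has price at most $1/K$. For given $k$, $i$, and $v$, all such slots $\sigma$ together have price at most $1/K$. Summing gives the second inequality.
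\end{IEEEproof}

\section{Caching with Infinite Buffer and Statistical RDI}

We now let the history be random. The sets $\cP_i$ depend on all requests of all users, future ones included, so they cannot be implemented. In this section we replace them by fixed timetables and local rules. The first two subsections concern one item, whose index is dropped.

\subsection{A Timetable without Feedback}

Let $\cP$ be any random set of slots, jointly distributed with the requests. Scan the slots in order and accumulate $\Pr(t\in\cP)$. Whenever the sum reaches $\delta^2/4$, put the current slot into $V$ and reset the sum to zero. Then
\begin{equation}
|V|\le4\delta^{-2}\,\E|\cP|, \label{V}
\end{equation}
and every \emph{gap} $O$, meaning a maximal run of slots outside $V$, satisfies $\E|\cP\cap O|<\delta^2/4$. The next lemma shows that within a gap, unicast is nearly as cheap as multicast.

\begin{lemma}\label{lem_gap}
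Consider a finite collection of triples $e=(k_e,A_e,I_e)$, where $A_e$ is an event determined by the request process of user $k_e$, and $I_e$ is an interval of slots disjoint from $V$. Suppose that $\Pr(\cP\cap I_e\ne\emptyset\mid A_e)\ge\delta$ for all $e$, and that two triples of the same user have disjoint intervals whenever their events can both occur. Then
\begin{equation}
\sum_e\Pr(A_e)\le2\delta^{-1}\,\E|\cP|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider the triples whose intervals lie in one gap $O$, and let $\mu>0$ be the sum of their probabilities $\Pr(A_e)$. Select each triple independently with probability $p=\min\{1,\delta/(2\mu)\}$. Call $e$ active if it is selected and $A_e$ occurs. Call it successful if, in addition, $\cP$ meets $I_e$ and no triple of another user is active. Since the users are independent, the union bound gives
\[
\Pr(e\text{ is successful})\ge p\Pr(A_e)(\delta-p\mu)\ge p\Pr(A_e)\,\delta/2.
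\]
All successful triples belong to one user, so their intervals are disjoint and contain distinct points of $\cP$. Hence $p\mu\delta/2\le\E|\cP\cap O|<\delta^2/4$. This forces $p=1$, and thus $\mu\le2\delta^{-1}\E|\cP\cap O|$. Summing over the gaps completes the proof.
\end{IEEEproof}

\subsection{Local Caching Rules}

For the next lemma, readiness may be any property of a slot that is determined by the history before that slot. Need is defined from readiness and $\cP$ as in Section III-C.

\begin{lemma}\label{lem_plan}
Suppose that $\cP$ meets $[1,t]$ whenever $t$ is ready. Let $U$ be the expected number of requests in slots that are not ready. There is a plan with expected traffic at most
\begin{equation}
5\delta^{-2}\,\E|\cP|+2\delta^{-2}U, \label{plan_traffic}
\end{equation}
under which, for all $k$ and $\sigma$,
\begin{equation}
\Pr(\text{user $k$ keeps the item at }\sigma)\le\kappa\Pr(\text{user $k$ needs the item at }\sigma). \label{plan_storage}
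\end{equation}
\end{lemma}
\begin{IEEEproof}
The timetable is the set $V$ above. For a slot $t$ of user $k$, let $\cG_t$ denote the requests of this user for the item before $t$, and let $q_t=\Pr(\xi_t=1\mid\cG_t)$. Values of $\cG_t$ with probability zero are ignored. Call $t$ \emph{planned} if $\Pr(t\text{ is ready}\mid\cG_t)\ge1-\delta$. The expected number $U'$ of requests in unplanned slots satisfies
\begin{equation}
U'=\sum_t\E\left[q_t\one_{\{t\text{ unplanned}\}}\right]\le\frac1\delta\sum_t\E\left[q_t\one_{\{t\text{ not ready}\}}\right]=\frac U\delta. \label{unplanned}
\end{equation}
The last step holds because, by independence of the pairs, $q_t$ is also the probability of a request given the whole history before $t$.

\emph{The rule.} The \emph{anchors} of a user are slot $0$, its planned slots, and the slots in which it requests the item. The rule provides the item in every anchor except $0$. At a request in an unplanned slot, the user fetches it.

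A \emph{leg} is specified by an anchor $a$ and an event $E$ that fixes the user's requests through slot $a$. It lasts until the next anchor. Let $t$ be the first planned slot after $a$ if no request intervenes. If there is none, the user keeps nothing during the leg. Otherwise, let $A\subset E$ be the event that no request occurs in $(a,t)$. Since $A$ fixes $\cG_t$, we have $\Pr(t\text{ is ready}\mid A)\ge1-\delta$. Let $s$ be the largest slot in $(a,t]$, if any, with
\[
\Pr(\cP\cap[s,t]\ne\emptyset\mid A)\ge\delta.
\]
For as long as the leg lasts, the user follows the first applicable instruction.
\begin{enumerate}
\item If $\Pr(A\mid E)<1-\delta$, keep nothing and fetch in slot $t$.
\item If $s$ does not exist, keep the item from slot $a$ until slot $t$.
\item If $V$ meets $[s,t]$, take the item from the last such broadcast and keep it until slot $t$.
\item Otherwise, keep nothing and fetch in slot $t$.
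\end{enumerate}
For $a=0$ the slot $s$ exists, because $\cP$ meets $[1,t]$ whenever $t$ is ready. So instruction 2 is used only when the user has the item, and the rule is feasible.

\emph{Storage.} Suppose that the instruction of a leg keeps the item at the end of slot $\sigma$. Then $a\le\sigma<t$, and the choice of $s$ gives $\Pr(\cP\cap(\sigma,t]\ne\emptyset\mid A)<\delta$. Since instruction 1 did not apply,
\[
\Pr(A\text{ occurs and the item is needed at }\sigma)\ge(1-2\delta)\Pr(A)\ge\Pr(E)/\kappa.
\]
The events $A$ of different legs with $a\le\sigma<t$ are disjoint. Summing over these legs proves Eq.~(\ref{plan_storage}).

\emph{Traffic.} Requests in unplanned slots cost $U'$. A leg under instruction 1 ends with such a request with conditional probability above $\delta$, and each request ends only one leg. These legs therefore cost at most $U'/\delta$. The legs under instruction 4 give triples $(k,A,[s,t])$ that satisfy Lemma~\ref{lem_gap}, because the legs completed along one path have disjoint intervals $(a,t]$. With Eq.~(\ref{V}), the total is at most
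\begin{equation}
(4\delta^{-2}+2\delta^{-1})\,\E|\cP|+(1+\delta^{-1})U'\le5\delta^{-2}\,\E|\cP|+2\delta^{-1}U'. \label{plan_raw}
\end{equation}
Now Eq.~(\ref{unplanned}) gives Eq.~(\ref{plan_traffic}).
\end{IEEEproof}

\subsection{Communication-Storage Tradeoff of Arbitrary Codes}

\begin{theorem}\label{thm_main}
There is an absolute constant $c$ with the following property. Let the request processes of different pairs be independent, let $0<\epsilon\le1$, and put
\begin{equation}
G=c\,\epsilon^{-5}\log\left(2+\min\{K,\log N\}\right).
\end{equation}
For every code with traffic $R$ and mean occupancies $S_k(t)$, there is a buffer sharing policy with traffic $R'$ and mean occupancies $S'_k(t)$ satisfying
\begin{equation}
R'\le GR,\qquad S'_k(t)\le(1+\epsilon)S_k(t)\quad\text{for all $k$ and $t$.} \label{main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\delta=\epsilon/14$ and $\eta=\delta^3/6$. Fix prices $\theta\ge0$, and write $\langle\theta,S\rangle=\sum_{k,t}\theta_k(t)S_k(t)$. Apply Lemma~\ref{lem_push} to every history, and then Lemma~\ref{lem_plan} to every item. By Eq.~(\ref{unready}), the quantities $U$ of all items sum to at most $R/\delta$. With $P=\E\sum_i|\cP_i|$, the resulting plans satisfy
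\begin{align*}
R'+\langle\theta,S'\rangle
&\le5\delta^{-2}P+2\delta^{-3}R+\kappa(\E\Theta+P)\\
&\le6\delta^{-2}(gR+\eta\,\E\Theta)+2\delta^{-3}R+\kappa\,\E\Theta\\
&\le(6\delta^{-2}g+2\delta^{-3})R+(\kappa+\delta)\kappa\,\langle\theta,S\rangle,
\end{align*}
where the last step uses Lemma~\ref{lem_open}. We have $(\kappa+\delta)\kappa\le(1+\delta)/(1-6\delta)\le1+\epsilon$. From Eq.~(\ref{g}), $\log(r+1)=O(\log(2+\min\{K,\log N\})+\log\log(4/\epsilon))$. For a suitable $c$, therefore, every price vector admits plans with
\begin{equation}
R'+\langle\theta,S'\rangle\le GR+(1+\epsilon)\langle\theta,S\rangle. \label{lagrange}
\end{equation}

There are finitely many choices of plans. Suppose that the convex hull of their cost vectors $(R',S')$ contained no point satisfying Eq.~(\ref{main}). Then some linear functional with nonnegative coefficients would be strictly larger at each cost vector than at $(GR,(1+\epsilon)S)$. After a small perturbation its traffic coefficient is positive, and after scaling it contradicts Eq.~(\ref{lagrange}). So some random choice of plans satisfies Eq.~(\ref{main}). All costs are sums over the items, so drawing the plans independently with the same marginals leaves them unchanged.
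\end{IEEEproof}

The plans constructed above transmit an item only in slots assigned to it, although the code may use every item at any time. They therefore respect any release time that precedes the first possible request.

For one-shot demand, the minimum of the left side of Eq.~(\ref{lagrange}) is easy to compute. A timetable slot gives the item to every user, so the cost of an item splits over the gaps of its timetable. Within a gap, each user solves a dynamic program with two states, keeping the item or not. The best timetable is then a shortest path, as in lot sizing \cite{WW}. Thus Eq.~(\ref{lagrange}) is a converse for all codes that can be evaluated in polynomial time.

The first corollary separates the value of feedback from that of coding.

\begin{corollary}\label{cor_feedback}
If the given scheme only sends and stores whole items, then Theorem~\ref{thm_main} holds with $G=252\,\epsilon^{-2}$.
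\end{corollary}
\begin{IEEEproof}
Let $\cP_i$ be the set of slots in which the scheme sends item $i$. Call a slot of $(k,i)$ ready if user $k$ enters it with the item in its buffer. A needed item is then stored, and $U\le\E|\cP_i|$. Apply Lemma~\ref{lem_plan} with $\delta=\epsilon/6$.
\end{IEEEproof}

The second corollary allows a request for one item to predict requests for others. It shows that any further saving must be paid for by statistical dependence.

\begin{corollary}\label{cor_dep}
Assume only that, for each item, the request processes of the $K$ users are independent. Let $\Delta$ be the sum of the entropies of all request processes minus their joint entropy, in nats. Then Theorem~\ref{thm_main} holds with $R'\le2GR+784\,\epsilon^{-2}\Delta$.
\end{corollary}
\begin{IEEEproof}
Independence of requests across items was used only in the last step of Eq.~(\ref{unplanned}). Let $p_t=\Pr(\xi_t=1\mid\xi_1,\ldots,\xi_{t-1})$, and let $d_t$ be the divergence of a Bernoulli$(p_t)$ law from a Bernoulli$(q_t)$ law. The chain rule gives $\sum_t\E d_t=\Delta$. The Hellinger bound $d_t\ge(\sqrt{p_t}-\sqrt{q_t})^2$ gives $q_t\le2p_t+2d_t$. Summed over the items, Eq.~(\ref{unplanned}) thus becomes $\sum U'\le2\delta^{-1}(R/\delta+\Delta)$. Insert this into Eq.~(\ref{plan_raw}) and repeat the proof of Theorem~\ref{thm_main}, noting that $4\delta^{-2}=784\,\epsilon^{-2}$.
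\end{IEEEproof}

\section{Caching with Finite Buffer}

In this section the pairs are again independent. We first show that the policy can be run in finite buffers by discarding items that find the buffer full, as in \cite{CP18}. We then construct a finite-buffer code whose gain has the order in Eq.~(\ref{order}).

\subsection{The Cost of Blocking}

\begin{theorem}\label{thm_finite}
Let demand be one-shot and independent across pairs, and let $0<\epsilon\le1$. Suppose that a code has traffic $R$ and $S_k(t)\le L_k$ for all $k$ and $t$. Then a buffer sharing policy with blocking has traffic at most $(G+1)R$ with finite buffers of sizes
\begin{equation}
L'_k=\left\lceil(1+\epsilon)^2L_k+2\epsilon^{-1}\ln K\right\rceil.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Simulate the policy of Theorem~\ref{thm_main} and make all of its transmissions. Consider a maximal run of slots in which the simulated user keeps an item. The item is transmitted in the first slot of the run. The real user keeps it for the whole run if there is room in that slot, and skips the run otherwise. A request that relied on a skipped run is served by an extra fetch.

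A run is skipped only if the simulated user keeps at least $L'_k$ other items in its first slot. In any given slot, the number $M$ of these items is independent of the plan and the requests of the item in question. It is a sum of independent indicators, with mean at most $(1+\epsilon)L_k$. Since $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$,
\[
\Pr(M\ge L'_k)\le\frac{\E(1+\epsilon)^M}{(1+\epsilon)^{L'_k}}\le\exp\Big(\epsilon(1+\epsilon)L_k-\frac{\epsilon L'_k}{1+\epsilon}\Big)\le\frac1K.
\]
The expected number of extra fetches is thus at most $1/K$ times the expected number of requests. The broadcasts of the code determine every requested item, so at most $R$ distinct items are requested on average. Each is requested at most $K$ times.
\end{IEEEproof}

\subsection{A Code with Unbounded Gain}

The construction uses deterministic one-shot requests. Fix an integer $D\ge1$. A \emph{design} with $m$ items is a sequence of slots, each holding a packet, a request, or a \emph{checkpoint} of some user. Nothing happens in a checkpoint. There are $3m$ packets of $B$ bits. Each item is sent in the clear twice, as its \emph{opening} packet and later as its \emph{closing} packet. Each of the $m$ \emph{parity} packets is the XOR of a possibly empty set of items, called its members. User $k$ has $L_k$ registers of $B$ bits and makes $Q_k$ requests, all for distinct items. We require three properties.
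\begin{enumerate}
\item[(a)] Each request is assigned to a register of its user. The requested item is the XOR of some packets lying before this request and after the previous request of that register.
\item[(b)] The opening packet of an item precedes every parity that contains the item. All requests for an item precede its closing packet.
\item[(c)] User $k$ has at most $2Q_k/L_k$ checkpoints. At least $D$ of them lie between any request of user $k$ and the previous request, by any user, for the same item, if there is one.
\end{enumerate}
By (a), a design is a code with traffic $3m$ and buffer sizes $L_k$, in which each register accumulates one XOR at a time.

\begin{lemma}\label{lem_design}
For every integer $d\ge0$ there is a design with $m=(2D)^{2^d-1}$ items, $((D+1)^d-1)/D$ users, and $dm/2$ requests.
\end{lemma}
\begin{IEEEproof}
For $d=0$, take one opening packet, one empty parity, and one closing packet. Given a design with $m$ items, write it as
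\[
\Sigma_1,\ c_1,\ \Sigma_2,\ c_2,\ \ldots,\ \Sigma_m,\ c_m,\ \Sigma_{m+1},
\]
where $c_1,\ldots,c_m$ are the closing packets. We combine $2Dm$ copies on disjoint sets of items.

Of these, $Dm$ are \emph{fast} copies. They run one after another and share the same users and registers. The other $Dm$ are \emph{slow} copies, arranged in $D$ groups of $m$. Each group has its own set of users. The copies in a group share these users but have separate registers, so each of these users has $m$ times as many registers as before. We also add one new user with $m$ registers.

The new design has rounds $(a,b)$, for $1\le a\le m+1$ and $1\le b\le D$, in lexicographic order. Round $(a,b)$ has three parts.
\begin{enumerate}
\item A checkpoint of the new user.
\item If $a\ge2$, one fast copy, modified as follows for $j=1,\ldots,m$. Let $F$ be the item closed by $c_{a-1}$ in the $j$th slow copy of group $b$. Add $F$ to the $j$th parity of the fast copy. Immediately after that parity, insert a request for $F$ by the new user, assigned to register $j$, followed by the closing packet of $F$.
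\item The segment $\Sigma_a$ of the slow copies of group $b$, run in lockstep. That is, each packet or request is replaced by its $m$ versions, while each checkpoint appears once.
\end{enumerate}
Every copy keeps its internal order. We check the three properties.

For (a), the slow copies decode as before. A request in a fast copy that uses a modified parity cancels the new member with the closing packet inserted after that parity. The new user decodes $F$ from the modified parity and the opening packets of its old members, which by (b) lie earlier in the same fast copy.

For (b), the opening packet of $F$ and all old requests for $F$ lie in the segments $\Sigma_1,\ldots,\Sigma_{a-1}$ of its slow copy. They occur no later than round $(a-1,b)$. The new request precedes the closing packet by construction.

For (c), the same observation puts at least $D$ checkpoints of the new user between its request for $F$ and any earlier request for $F$. This user has $Dm^2$ requests, $m$ registers, and $D(m+1)\le2Dm$ checkpoints. For an old request, the previous request for its item is unchanged, and the checkpoints between them remain. For users of the fast copies, requests and checkpoints are both multiplied by $Dm$. For users of a slow group, requests and registers are both multiplied by $m$.

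If the old design has $K$ users and $Q$ requests, then the new one has $2Dm^2$ items, as many parities, $(D+1)K+1$ users, and $2DmQ+Dm^2$ requests. The number of requests per item grows by $1/2$, and the stated formulas follow by induction.
\end{IEEEproof}

\begin{theorem}\label{thm_lower}
Let $C\ge1$, $D=\lceil4C\rceil$, and $d\ge1$ be given, with $d$ an integer. There is a deterministic one-shot request pattern with fewer than $(D+1)^d$ users and fewer than $(2D)^{2^d}$ items, and an XOR code for it with finite buffers $L_k$ and traffic $R$, such that every uncoded scheme with mean occupancies $S'_k(t)\le CL_k$ has traffic at least $dR/12$.
\end{theorem}
\begin{IEEEproof}
Take the design of Lemma~\ref{lem_design}, for which $R=3m$. For a request of user $k$ in slot $t$, let $t'$ be the slot of the previous request for the same item, with $t'=0$ if there is none. In an uncoded scheme, each bit of the item is either sent in $(t',t]$ or stored by user $k$ from slot $t'$ until slot $t$. In the second case $t'>0$, and the bit is stored during at least $D$ checkpoints of user $k$.

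Summed over these checkpoints, the expected occupancy of user $k$ is at most $(2Q_k/L_k)\,CL_kB$ bits. On average, the second case therefore covers at most $2CQ_kB/D\le Q_kB/2$ of the $Q_kB$ bits requested by this user. The intervals $(t',t]$ of one item are disjoint, so all remaining bits require distinct transmissions. The traffic is at least $\frac12\sum_kQ_k=dm/4$.
\end{IEEEproof}

For given large $K$ and $N$, we may take
\[
d=\left\lfloor\min\left\{\frac{\log K}{\log(D+1)},\ \log\frac{\log N}{\log(2D)}\right\}\right\rfloor.
\]
Deterministic processes are independent, so Theorems~\ref{thm_main} and \ref{thm_lower} apply to the same model and give the following conclusion.

\begin{corollary}
Fix $C>1$. Consider all instances with independent pairs, at most $K$ users, and at most $N$ live items. The worst-case factor by which a code reduces traffic, relative to the best uncoded scheme with at most $C$ times its mean occupancies, is $\Theta(\log\min\{K,\log N\})$ as $\min\{K,N\}\to\infty$. The same holds relative to the best buffer sharing policy.
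\end{corollary}

\section{Conclusions}

We have compared time domain buffer sharing with all codes, for independent request processes and immediate service. With any fixed fraction of extra mean storage, a broadcast timetable and local timers come within a factor of order $\log\min\{K,\log N\}$ of the least possible traffic, and no uncoded scheme does better in the worst case. The policy needs only the request statistics, and its multicasts need no feedback. Larger coding gains in this model must therefore rely on requests that can wait, on dependence between pairs, or on a comparison with vanishing spare storage.

The lower bound is a statement about growth rates, since its instances are enormous. The best dependence on $\epsilon$ and the size of the gain in systems of practical size remain open, as does the case of users whose requests for the same item are correlated.

\appendix[Proof of Lemma~\ref{lem_pack}]

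Let $\cW=\bigcup_i\cW_i$ and $d=\lceil\log(r+1)\rceil$. We reduce the count to $2d+1$ applications of Lemma~\ref{lem_laminar}.

\emph{Levels.} Let $\Pi_0$ be a finite set of points that meets every member of $\cW$. Given $\Pi_l$, call a member $l$-heavy if it contains at least five points of $\Pi_l$. Let $\Pi_{l+1}$ be an inclusion-minimal subset of $\Pi_l$ that meets all $l$-heavy members.

An $l$-heavy member has rank at least $l+1$. This is clear for $l=0$. Suppose that $W$ contains points $p_1<\cdots<p_5$ of $\Pi_{l+1}$. By minimality, some $l$-heavy member meets $\Pi_{l+1}$ only in $p_2$, and another only in $p_4$. They lie in $(p_1,p_3)$ and $(p_3,p_5)$, so they are disjoint and contained in $W$. This completes the induction.

It follows that $\Pi_l$ is empty for $l\ge\lfloor r\rfloor+1$. The \emph{level} of a member $W$ is the largest $l$ with $W\cap\Pi_l\ne\emptyset$. It lies in $\{0,\ldots,2^d-1\}$, and $W$ contains at most four points of that $\Pi_l$.

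\emph{Cells.} Number the points of each $\Pi_l$ from left to right. For $s\in\{0,4\}$, let $\Pi'_l$ consist of $\Pi_{l+1}$ and the points of $\Pi_l$ whose number is congruent to $s$ modulo $8$. A member of level $l$ avoids $\Pi'_l$ for at least one $s$. Fix $s$ so that this holds for at least half of the pairs $(i,W)$ with $W\in\cW_i$, and discard the other pairs. We have
\begin{equation}
\Pi_{l+1}\subset\Pi'_l\subset\Pi_l. \label{nested}
\end{equation}
The components of $\mathbb R\setminus\Pi'_l$ are the \emph{cells} of level $l$. By Eq.~(\ref{nested}), all cells together form a laminar family, and a cell of level below $l$ contains no point of $\Pi_l$.

A cell of level $l$ is \emph{marked} for item $i$ if it contains a remaining member of $\cW_i$ of level $l$. It contains at most seven points of $\Pi_l$, and hence at most seven such members. If $M_i$ cells are marked for item $i$, then
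\begin{equation}
\sum_i|\cW_i|\le14\sum_iM_i. \label{marked}
\end{equation}
The cells marked for item $i$ form a forest under inclusion. Its $z_i$ leaves are disjoint and informative, so Lemma~\ref{lem_laminar} gives $\sum_iz_i\le u$. At most $z_i$ nodes have two or more children. The nodes with exactly one child form at most $2z_i$ maximal chains, since each chain ends just above a leaf or a branching node. The \emph{ring} of a chain is its top cell minus the cell just below the chain. Different chains of one item have disjoint rings.

\emph{Further laminar families.} For $1\le j\le d$, let $\mathcal R_j$ consist of the open intervals $(x,\sup O)$ such that, for some integer $b\ge0$, $O$ is a cell of level $(b+1)2^j-1$ and $x\in O\cap\Pi_{b2^j}$. Members with the same $b$ are nested or disjoint. A member with index $b'>b$ has its finite endpoints in $\Pi_{b'2^j}$, so it contains or avoids each cell of level $(b+1)2^j-1$. Hence $\mathcal R_j$ is laminar. Exchanging left and right gives laminar families $\mathcal L_j$.

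\emph{Counting along a chain.} For each cell of a chain, of level $l$ say, choose a member of $\cW_i$ that marks it and a point of $\Pi_l$ in that member. The point lies to the right or to the left of the child cell. Let $O_1\supset\cdots\supset O_p$ be the cells of the first kind. Denote their levels by $l_1>\cdots>l_p$, their members by $W_1,\ldots,W_p$, and their points by $x_1>\cdots>x_p$. Since $W_a$ contains $x_a$ and is disjoint from $W_{a+1}$, we have $W_a\subset(x_{a+1},\sup O_a)$ for $a<p$.

For $a<p$, let $j_a\in\{1,\ldots,d\}$ be the least $j$ with $\lfloor l_a/2^j\rfloor=\lfloor l_{a+1}/2^j\rfloor$, and let $b_a$ be this common value. Let $\hat O_a\supset O_a$ be the cell of level $(b_a+1)2^{j_a}-1$, and put
\[
A_a=(x_{a+1},\sup\hat O_a).
\]
Then $A_a\in\mathcal R_{j_a}$, and $A_a$ is informative because it contains $W_a$.

Suppose that $a'<a$ and $j_{a'}=j_a=j$. Divide the levels into consecutive blocks of length $2^j$. Then $l_{a'+1}$ lies in the lower half of block $b_{a'}$, while $l_a\le l_{a'+1}$ lies in the upper half of block $b_a$. Thus $b_a<b_{a'}$, so $a>a'+1$ and the level of $\hat O_a$ is below $l_{a'+1}$. Consequently $\hat O_a\subset O_{a'+1}$ and $x_{a'+1}\notin\hat O_a$. As $\hat O_a$ contains $O_a$, it lies to the left of $x_{a'+1}$. Therefore $A_a$ lies in $O_1$ and is disjoint from $A_{a'}$.

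For each $j$, drop the first index $a$ with $j_a=j$. The remaining sets $A_a$ with a given $j$ are disjoint. They lie in the ring of the chain, because the cell below the chain is to the left of every $x_a$. Hence they are also disjoint from the corresponding sets of the other chains of item $i$. Each chain has at most $d+1$ cells of the first kind without a remaining set. By Lemma~\ref{lem_laminar}, each $\mathcal R_j$ contains at most $u$ remaining sets, summed over all items. Cells of the second kind are counted in the same way with $\mathcal L_j$. Altogether,
\[
\sum_iM_i\le\sum_i\big(2z_i+4(d+1)z_i\big)+2du\le6(d+1)u.
\]
With Eq.~(\ref{marked}), this proves the lemma.\hfill$\blacksquare$

\end{document}
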